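# When Is the Private Component Low Rank? A Sharp Weight Threshold for Tensor Completion with Trained Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—The completion model of Long, Zhu, Liu, Comon and Liu splits a tensor of order $D$ into a shared component, which lies in trained subspaces, and a private component. Both are penalized by overlapped trace norms, with a weight ratio $\lambda$. We ask whether the model returns a low rank private component whenever one exists. For $D\ge3$, with the same mode weights in both penalties, it does so up to a bounded factor in rank if and only if $\lambda<1/\sqrt D$. The worst factor has order $(1-D\lambda^2)^{-1}$. For general positive weights, the admissible mode-wise ratios are those in the open Euclidean unit ball. Matrices have no such transition below $\lambda=1$. For every cubical tensor, with subspaces of equal dimension and shared weights no larger than the private ones, we also determine how many Gaussian measurements the model needs, up to factors depending only on $D$. With uniform mode weights, one explicit ratio is order-optimal for all tensors at once. We prove a corresponding mean squared error bound for bounded random entries and incoherent subspaces. No result assumes incoherence between the two components or a bound on condition numbers.**

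***Index Terms*—tensor completion, subspace information, overlapped trace norm, Tucker rank, sample complexity**

## I. Introduction

Subspaces learned from auxiliary data can help to complete a tensor, but they seldom contain all of it. Long et al. [1] therefore write the unknown tensor as

$$\mathcal X=\mathcal Z+\mathcal Y,\qquad \mathcal Z=\mathcal G\times_1\mathbf A_1\cdots\times_D\mathbf A_D,$$

where the orthonormal matrices $\mathbf A_d$ are trained in advance. Their model, TS4LRTC, minimizes $\lambda_{\mathcal G}\|\mathcal G\|_*+\lambda_{\mathcal Y}\|\mathcal Y\|_*$ subject to the observations. The ratio $\lambda=\lambda_{\mathcal G}/\lambda_{\mathcal Y}$ is chosen by grid search, and the sample complexity is expressed through the Tucker ranks of the two components.

However, $\mathcal X$ does not determine these components. The private component $\mathcal Y$ is unconstrained, so any part of $\mathcal Z$ can be moved into it. The convex program selects its own split, whose ranks need not be those of the split that generated the data. This raises three questions.

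- If some split has a low rank private component, does the selected split have one too?
- Which ranks govern the number of observations that the model needs?
- Is there one ratio $\lambda$ that suits every tensor?

One might expect the first answer to be yes for every $\lambda<1$, since the shared component is then the cheaper place to store anything it can hold. This is true for matrices. For tensors it fails from $\lambda=1/\sqrt D$ on. Above that value the model can report that nothing is shared, although the tensor has arbitrarily large rank and all but a piece of Tucker rank $(2,\dots,2)$ lies in the trained subspaces.

### A. Contributions

1) For $D\ge3$, we determine exactly which positive weights keep the rank of the selected private component within a bounded factor of the least possible rank (Theorem 1). We also determine how this factor diverges at the threshold.

2) For uniform mode weights, $\lambda\le1$, side length $I$ and subspace dimension $K$, we show that the number of Gaussian measurements needed has order

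$$(\rho+\lambda^2R)I^{D-1}+\min\{K^D,\ (R+\rho/\lambda^2)K^{D-1}\}. \tag{1}$$

Here $R$ is the sum of the mode ranks and $\rho$ is the sum of the least possible private mode ranks. Both bounds hold for each individual tensor (Theorem 2). Consequently $\lambda=(K/I)^{(D-1)/2}$ is always order-optimal.

3) At this ratio we prove a corresponding error rate for bounded noisy entries and incoherent subspaces (Theorem 3). A matrix example shows that exact recovery from entries can require many more observations (Proposition 1).

### B. Paper organization

Section II fixes notation and reviews earlier work. Section III states the main results, and Section IV gives examples and limitations. Section V concludes. The proofs are in the appendices.

## II. Notations and preliminaries

### A. Notations

Tensors are real, of size $I_1\times\cdots\times I_D$ with $D\ge2$. Table I collects the recurring symbols.

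TABLE I. NOTATION.

| Symbol | Description |
|---|---|
| $\mathbf X_{(d)}$, $\lVert\mathcal X\rVert_{(d)}$ | mode-$d$ unfolding and its spectral norm |
| $\lVert\mathcal X\rVert_{\rm op}$, $\lVert\mathcal X\rVert_\infty$ | $\max_d\lVert\mathcal X\rVert_{(d)}$, largest absolute entry |
| $\mathbb A_d$, $\mathbb A$ | $\mathrm{col}(\mathbf A_d)$, $\mathbb A_1\otimes\cdots\otimes\mathbb A_D$ |
| $\mathbf P_d$, $\mathbf P_{\ne d}$ | orthogonal projectors onto $\mathbb A_d$, $\bigotimes_{e\ne d}\mathbb A_e$ |
| $P$, $P^\perp$ | orthogonal projectors onto $\mathbb A$, $\mathbb A^\perp$ |
| $\mathrm{sgn}(\mathbf B)$ | $\mathbf U\mathbf V^{\rm T}$, for a compact SVD $\mathbf B=\mathbf U\Sigma\mathbf V^{\rm T}$ |
| $C_D$, $C_D'$ | constants depending only on $D$ |

### B. Preliminaries on splits and subgradients

Let $\alpha_d$ and $\gamma_d$ be positive mode weights, each family summing to one. Put $a_d=\lambda_{\mathcal G}\alpha_d$ and $b_d=\lambda_{\mathcal Y}\gamma_d$, with $\lambda_{\mathcal G},\lambda_{\mathcal Y}>0$, and

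$$f(\mathcal Z)=\sum_da_d\|\mathbf Z_{(d)}\|_*,\qquad g(\mathcal Y)=\sum_db_d\|\mathbf Y_{(d)}\|_*.$$

*Definition 1:* (**Split**) A split of $\mathcal X$ is a pair $(\mathcal Z,\mathcal Y)$ with $\mathcal Z\in\mathbb A$ and $\mathcal Z+\mathcal Y=\mathcal X$. It is *optimal* if it minimizes $f(\mathcal Z)+g(\mathcal Y)$. The minimum defines a norm $\|\mathcal X\|_{\mathbb A}$.

The model [1, (16)] minimizes $\|\cdot\|_{\mathbb A}$ subject to the observations. Whatever is observed, the two components of a solution form an optimal split of their sum.

*Definition 2:* (**Private rank**) The mode-$d$ private rank of $\mathcal X$ is

$$\rho_d=\min_{\mathcal Z\in\mathbb A}\operatorname{rank}(\mathbf X_{(d)}-\mathbf Z_{(d)}).$$

We also write $R_d=\operatorname{rank}\mathbf X_{(d)}$, $\rho=\sum_d\rho_d$ and $R=\sum_dR_d$.

The matrices $(\mathbf I-\mathbf P_d)\mathbf Y_{(d)}$ and $\mathbf Y_{(d)}(\mathbf I-\mathbf P_{\ne d})$ are the same for all splits. Hence every split satisfies

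$$\operatorname{rank}\big((\mathbf I-\mathbf P_d)\mathbf Y_{(d)}\big)\le\rho_d,\qquad \operatorname{rank}\big(\mathbf Y_{(d)}(\mathbf I-\mathbf P_{\ne d})\big)\le\rho_d. \tag{2}$$

In particular, $P^\perp\mathcal X$ has mode ranks at most $2\rho_d$. So one split attains all the private ranks within a factor of two.

*Definition 3:* (**Spectral transform**) For $\varphi:(0,\infty)\to[0,1]$, let $S_d^\varphi(\mathcal Y)$ be the tensor obtained by replacing each nonzero singular value $\sigma$ of $\mathbf Y_{(d)}$ by $\varphi(\sigma)$. We write $S_d(\mathcal Y)$ when $\varphi\equiv1$.

*Lemma 1:* Let $(\mathcal Z,\mathcal Y)$ be a split of $\mathcal X$, and let $\mathbb U_d=\mathrm{col}(\mathbf Y_{(d)})$.

(a) Each $S_d^\varphi(\mathcal Y)$ lies in $\bigotimes_e\mathbb U_e$, and $\langle S_d^\varphi(\mathcal Y),S_e^\varphi(\mathcal Y)\rangle\ge0$ for all $d,e$.

(b) Let $Q$ be the orthogonal projector onto $\bigotimes_e\mathbb B_e$, where $\mathbb B_e\supseteq\mathbb U_e\cap\mathbb A_e$. The mode-$d$ unfolding of $S_d^\varphi(\mathcal Y)-QS_d^\varphi(\mathcal Y)$ has rank at most $2\rho_d$ and squared Frobenius norm at most $2\rho_d$.

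(c) Every $\mathcal W\in\partial g(\mathcal Y)$ has orthogonal projection $\mathcal W^0=\sum_db_dS_d(\mathcal Y)$ onto $\bigotimes_e\mathbb U_e$, and

$$\|\mathcal W\|_{\rm F}^2\ge\|\mathcal W^0\|_{\rm F}^2\ge\sum_db_d^2\operatorname{rank}\mathbf Y_{(d)}.$$

The analogous statement holds for $\partial f(\mathcal Z)$.

(d) If the split is optimal and $\mathcal W\in\partial\|\mathcal X\|_{\mathbb A}$, then $\mathcal W\in\partial g(\mathcal Y)$ and $P\mathcal W\in\partial f(\mathcal Z)$.

*Proof:* See Appendix A.

### C. Related works

*1) Completion with imperfect subspaces:* The matrix version of the model is due to Chiang, Hsieh and Dhillon [2]. The analyses in [1] and [2] bound Rademacher complexities of norm balls, and do not control the rank of the selected split. Recent guarantees for inexact subspaces, by Yang and Ma [3] for matrices and by Li and Ng [4] for tensors, contain an error term that does not vanish with the sample size. Theorem 3 has no such term and pays for the private rank instead. Ledent et al. [5] and Agarwal et al. [6] use mutually orthogonal matrix components, for which the split is unique. Yu and Xi [7] obtain nearly linear sample complexity with a different estimator and side vectors correlated with every factor.

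*2) Overlapped norms and superpositions:* Without side information, Tomioka et al. [8] give upper bounds for the overlapped trace norm. Mu et al. [9] give Gaussian lower bounds, extended in [10], by enclosing the subdifferential in a circular cone around the signal. Our lower bound adapts their idea. It uses the shortest subgradient as the axis, which replaces effective ranks by true ranks. Analyses of sums of structured components usually restrict the interaction between the components [11], [12]. Here one component may overlap the other completely. The step from Lemma 3 to Theorem 3 follows the standard approach to noisy matrix completion [13].

## III. Main results

### A. Rank of the private component

Define

$$\kappa^2=\sum_{d}\frac{a_d^2}{b_d^2},\qquad \theta=1-\frac1{\kappa^4}\sum_d\frac{a_d^4}{b_d^4}>0.$$

The *inflation factor* of the weights is

$$\Gamma=\sup\frac{\sum_db_d^2\operatorname{rank}\mathbf Y_{(d)}}{\sum_db_d^2\rho_d}.$$

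The supremum runs over all sizes, all subspaces, all $\mathcal X\notin\mathbb A$ and all optimal splits of $\mathcal X$.

*Theorem 1:*

(i) If $\kappa<1$, every optimal split of every tensor satisfies

$$\sum_db_d^2\operatorname{rank}\mathbf Y_{(d)}\le\frac{2D}{1-\kappa^2}\sum_db_d^2\rho_d.$$

(ii) Let $D\ge3$. If $\kappa<1$, then $\Gamma\ge\theta/(2(1-\kappa^2))$. If $\kappa\ge1$, then $\Gamma=\infty$. If $\kappa>1$, there are tensors with bounded private ranks and arbitrarily large mode ranks whose only optimal split has $\mathcal Z=0$.

(iii) If $D=2$ and $\lambda<1$, every optimal split satisfies $\operatorname{rank}\mathbf Y\le2\rho_1$.

*Proof:* See Appendix B.

When $\alpha_d=\gamma_d$ for all $d$, we have $\kappa^2=D\lambda^2$. For $D\ge3$, the factor $\Gamma$ is then finite exactly when $\lambda<1/\sqrt D$, and in that range

$$\frac{1}{3(1-D\lambda^2)}\le\Gamma\le\frac{2D}{1-D\lambda^2}.$$

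### B. Size of the subgradients

For the rest of this section, assume $\mathcal X\ne0$ and $a_d\le b_d$ for all $d$. No condition on $\kappa$ is needed. Put

$$s=\sum_d\big(b_d^2\rho_d+a_d^2R_d\big).$$

Call $\mathcal W$ *admissible* if

$$\mathcal W=\sum_db_d\mathcal W_d,\quad P\mathcal W=\sum_da_d\mathcal E_d,\quad \mathcal E_d\in\mathbb A,\quad \|\mathcal W_d\|_{(d)}\le1,\quad\|\mathcal E_d\|_{(d)}\le1. \tag{3}$$

By duality of the trace and spectral norms, an admissible $\mathcal W$ satisfies $\langle\mathcal W,\mathcal H\rangle\le\|\mathcal H\|_{\mathbb A}$ for all $\mathcal H$.

*Lemma 2:* Every $\mathcal W\in\partial\|\mathcal X\|_{\mathbb A}$ satisfies $\|\mathcal W\|_{\rm F}^2\ge s/3$. Some subgradient has a representation (3) in which $\mathcal E_d$ has mode-$d$ rank at most $R_d$ and

$$\sum_db_d^2\|\mathcal W_d\|_{\rm F}^2\le\|\mathcal W\|_{\rm F}^2\le2Ds. \tag{4}$$

By (4), each $\mathcal W_d$ has few large singular values. This leaves room to perturb the subgradient, which gives the following growth inequality.

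*Lemma 3:* For every $\mathcal H$,

$$\|\mathcal X+\mathcal H\|_{\mathbb A}-\|\mathcal X\|_{\mathbb A}\ge\frac{\|\mathcal H\|_{\mathbb A}}{8D}-3\sqrt{Ds}\,\|\mathcal H\|_{\rm F}.$$

*Proof of Lemmas 2 and 3:* See Appendix C.

### C. Effect of the weights on sample complexity

From now on let $I_d=I\ge2$ and $\dim\mathbb A_d=K\ge1$ for all $d$. Define

$$N_\star=\frac{sI^{D-1}}{\lambda_{\mathcal Y}^2}+\min\Big\{K^D,\ \frac{sK^{D-1}}{\lambda_{\mathcal G}^2}\Big\}.$$

*Theorem 2:* Minimize $\|\cdot\|_{\mathbb A}$ subject to $N\ge1$ exact linear measurements of $\mathcal X$. Each of the following holds with probability at least $0.95$.

(i) For $N\ge C_DN_\star$ independent standard Gaussian measurements, $\mathcal X$ is the unique minimizer.

(ii) For $N\le N_\star/240$ such measurements, $\mathcal X$ is not a minimizer.

(iii) For $N\le sI^{D-1}/(60\lambda_{\mathcal Y}^2)$ uniformly sampled entries, $\mathcal X$ is not a minimizer.

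*Proof:* See Appendix D.

For $\alpha_d=\gamma_d=1/D$, the quantity $N_\star$ has the order (1). Since $R\le DK+\rho$, expression (1) is at least $(\rho I^{D-1}+RK^{D-1})/C_D$ for every $\lambda\le1$. It is at most $2(\rho I^{D-1}+RK^{D-1})$ at

$$\lambda_\star=(K/I)^{(D-1)/2}.$$

Thus $\lambda_\star$ is within a factor $C_D$ of the best ratio in $(0,1]$ for every tensor, and it requires no knowledge of the ranks.

### D. Completion from noisy entries

*Theorem 3:* Take $\alpha_d=\gamma_d=1/D$, $\lambda_{\mathcal Y}=1$ and $\lambda_{\mathcal G}=\lambda_\star$. Suppose that every row of every $\mathbf A_d$ has squared norm at most $\mu K/I$. Let $(\mathbf i_t,y_t)$, $t=1,\dots,N$, be i.i.d., with $\mathbf i_t$ a uniform index, $|y_t|\le1$ and $\mathbb E[y_t\mid\mathbf i_t]=\mathcal X(\mathbf i_t)$. Assume $N\ge(I+\mu^DK)\log I$. For a suitable $C_D$, put $\tau=C_D\sqrt{\log I/(NI)}$ and let

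$$\hat{\mathcal X}\in\arg\min_{\|\mathcal X'\|_\infty\le1}\ \frac1N\sum_t\big(y_t-\mathcal X'(\mathbf i_t)\big)^2+\tau\|\mathcal X'\|_{\mathbb A}.$$

Then, with probability at least $0.9$,

$$\frac{\|\hat{\mathcal X}-\mathcal X\|_{\rm F}^2}{I^D}\le C_D'\,\frac{(\rho I^{D-1}+RK^{D-1})\log I}{N}.$$

*Proof:* See Appendix E.

## IV. Examples and discussions

### A. A shared component that the model discards

Let $D\ge3$ and $\alpha_d=\gamma_d=1/D$. In $\mathbb R^{n+1}$, with standard basis $\mathbf e_0,\dots,\mathbf e_n$ and $n\ge2$, take $\mathbb A_d=\mathrm{span}(\mathbf e_1,\dots,\mathbf e_n)$ and

$$\mathcal X=\sum_{t=1}^n\varepsilon^t\sum_{d=1}^D\mathbf e_{t-1}^{\otimes(d-1)}\otimes\mathbf e_t\otimes\mathbf e_{t-1}^{\otimes(D-d)}.$$

Only the term $t=1$ lies outside $\mathbb A$, so $\rho_d\le2$, while $R_d=n+1$. For $\lambda>1/\sqrt D$ and small $\varepsilon>0$, the only optimal split is $(0,\mathcal X)$. This is the construction of Appendix B with one index per level.

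The threshold is visible here. Each shared entry adds a new direction in only one mode, so its marginal cost in $\mathcal Y$ tends to $\lambda_{\mathcal Y}/D$. Each slice contains at most $D$ of these entries, so storing them in $\mathcal Z$ costs at least $\lambda_{\mathcal G}/\sqrt D$ per unit.

The proof rests on a strict inequality at a tensor of full mode ranks, so the conclusion survives all sufficiently small perturbations of the shared part. It concerns exact ranks: the singular values in this example decay geometrically.

### B. Sharing in only some modes

Case 2 of [1] has $D=3$, with two modes fully shared and the third partially shared. Such a tensor lies in a known space of dimension $K^2I$. It is not in $\mathbb A$, so every $\rho_d\ge1$. By Theorem 2(iii), exact recovery by the model needs order $I^2$ entries for all weights with $a_d\le b_d$, however small $K$ is.

This does not contradict [1, Lemma 2]. That bound contains the squared Frobenius norms of the components, which have order $I^D$ when the entries have order one.

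For $D\ge3$, other algorithms can use fewer than $I^{D-1}$ observations under their own assumptions [4], [7], [9]. Our lower bounds concern this convex model.

### C. Exact recovery from entries

The Gaussian count in Theorem 2(i) does not carry over to exact completion, even for perfectly incoherent matrices.

*Proposition 1:* Let $D=2$ and $0<\lambda<1$. Suppose that $r$ divides $K$ and $2K$ divides $I$. There are trained subspaces with $\mu=1$ and a matrix of rank $r+1$, private rank one and uniform leverage scores, for which the model succeeds from $N$ uniform entries with probability at most $2N/(rI)$.

*Proof:* See Appendix F.

At $\lambda=\lambda_\star$, the same matrix is recovered from $O(I+rK)$ Gaussian measurements.

## V. Conclusions

For tensors of order at least three, the convex shared/private model respects the private rank up to a bounded factor exactly when $\sum_d(a_d/b_d)^2<1$. When $a_d\le b_d$, its Gaussian sample complexity for cubical tensors is determined, up to constants, by the dimensions, the weights, and the private and total ranks. With uniform mode weights, the ratio $(K/I)^{(D-1)/2}$ is order-optimal. Exact completion from entries depends on further structure, which we have not characterized.

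## Appendix A: Proof of Lemma 1

(a) We have $S_d^\varphi(\mathcal Y)=\mathcal Y\times_d\mathbf M_d$, where $\mathbf M_d$ is positive semidefinite with range in $\mathbb U_d$. This gives the membership. Products in distinct modes commute, so for $d\ne e$ the inner product equals $\|\mathcal Y\times_d\mathbf M_d^{1/2}\times_e\mathbf M_e^{1/2}\|_{\rm F}^2\ge0$.

(b) Let $\mathbf W$ be the mode-$d$ unfolding of $S_d^\varphi(\mathcal Y)$. Let $\mathbb V\subseteq\bigotimes_{e\ne d}\mathbb U_e$ be the row space of $\mathbf Y_{(d)}$. The columns of $\mathbf W$ lie in $\mathbb U_d$ and its rows lie in $\mathbb V$. With $\mathbf Q_d$ and $\mathbf Q_{\ne d}$ defined as for $P$,

$$\mathbf W-\mathbf Q_d\mathbf W\mathbf Q_{\ne d}=(\mathbf I-\mathbf Q_d)\mathbf W+\mathbf Q_d\mathbf W(\mathbf I-\mathbf Q_{\ne d}).$$

The two terms are orthogonal and have spectral norm at most one.

The map $\mathbf I-\mathbf Q_d$ vanishes on $\mathbb U_d\cap\mathbb A_d$. The map $\mathbf I-\mathbf Q_{\ne d}$ vanishes on $\mathbb V\cap\bigotimes_{e\ne d}\mathbb A_e$, because this space lies in $\bigotimes_{e\ne d}(\mathbb U_e\cap\mathbb A_e)$. By (2), these intersections have codimension at most $\rho_d$ in $\mathbb U_d$ and $\mathbb V$, respectively. Each term therefore has rank at most $\rho_d$, which proves both bounds.

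(c) By the sum rule and the subdifferential of the matrix trace norm [14], $\mathcal W=\sum_db_d(S_d(\mathcal Y)+\mathcal N_d)$. Here the mode-$d$ fibers of $\mathcal N_d$ are orthogonal to $\mathbb U_d$, and $\|S_d(\mathcal Y)+\mathcal N_d\|_{(d)}\le1$. The projection removes every $\mathcal N_d$. Now apply (a) and $\|S_d(\mathcal Y)\|_{\rm F}^2=\operatorname{rank}\mathbf Y_{(d)}$.

(d) For any $\mathcal H$,

$$f(\mathcal Z)+g(\mathcal Y+\mathcal H)\ge\|\mathcal X+\mathcal H\|_{\mathbb A}\ge f(\mathcal Z)+g(\mathcal Y)+\langle\mathcal W,\mathcal H\rangle.$$

Likewise $f(\mathcal Z+P\mathcal H)\ge f(\mathcal Z)+\langle P\mathcal W,\mathcal H\rangle$. Finally, $f(\mathcal Z+\mathcal H)\ge f(\mathcal Z+P\mathcal H)$, since $P$ contracts the trace norm of each unfolding. ∎

## Appendix B: Proof of Theorem 1

*1) Parts (i) and (iii):* Fix an optimal split and $\mathcal W\in\partial\|\mathcal X\|_{\mathbb A}$. Put $r_d=\operatorname{rank}\mathbf Y_{(d)}$ and $J=\sum_db_d^2r_d$. Let $Q$ project onto $\bigotimes_d(\mathbb U_d\cap\mathbb A_d)$. By Lemma 1(c) and (d),

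$$Q\mathcal W^0=Q\mathcal W=QP\mathcal W=\sum_da_dQ\mathcal E_d,\qquad\|\mathcal E_d\|_{(d)}\le1.$$

The mode-$d$ unfolding of $Q\mathcal E_d$ has rank at most $r_d$ and spectral norm at most one. Hence

$$\|Q\mathcal W^0\|_{\rm F}\le\sum_da_d\sqrt{r_d}\le\kappa\sqrt J.$$

By Lemma 1(b), $\|\mathcal W^0-Q\mathcal W^0\|_{\rm F}\le\sum_db_d\sqrt{2\rho_d}$. Therefore

$$J\le\|\mathcal W^0\|_{\rm F}^2\le\kappa^2J+2D\sum_db_d^2\rho_d,$$

which is (i).

If $D=2$, then $\mathcal W^0=\lambda_{\mathcal Y}\,\mathrm{sgn}(\mathbf Y)$. The matrix $Q\mathcal W^0$ has spectral norm at most $\lambda_{\mathcal G}<\lambda_{\mathcal Y}$, and it differs from $\mathcal W^0$ by a matrix of rank at most $2\rho_1$. So at most $2\rho_1$ singular values of $\mathcal W^0$ equal $\lambda_{\mathcal Y}$. This is (iii).

*2) Building blocks for (ii):* Let $h_1,\dots,h_D$ be positive integers and $[h]=\{1,\dots,h\}$. Take a prime $p>\max(D,\prod_dh_d)$ and an injection $\iota:\prod_d[h_d]\to\mathbb Z_p$. Index mode $d$ by $\mathbb Z_p\times[h_d]$. A *block* is the tensor of unit Frobenius norm with equal positive entries at the points

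$$\big((x+d\,\iota(j),\ j_d)\big)_{d=1}^D,\qquad x\in\mathbb Z_p,\quad j\in\textstyle\prod_d[h_d],$$

and zeros elsewhere.

Any two coordinates of such a point determine $(x,j)$. As $D\ge3$, distinct points differ in at least two coordinates. Every mode-$d$ slice contains $\prod_{e\ne d}h_e$ points, so its squared norm is $1/(ph_d)$.

*3) Choice of dimensions:* For a positive probability vector $\beta$ and $m\in(0,1]$, put

$$F(\beta,m)=\sum_d\frac{a_d}{b_d}\sqrt{\frac{\beta_d}{m+(1-m)\beta_d}}.$$

At $\beta_d=a_d^2/(\kappa^2b_d^2)$, Jensen's inequality gives

$$F(\beta,m)=\kappa\sum_d\frac{\beta_d}{\sqrt{m+(1-m)\beta_d}}\ge\frac{\kappa}{\sqrt{1-(1-m)\theta}}.$$

Fix a rational $m=u/v\in(0,1]$, in lowest terms, such that

$$(1-m)\theta>1-\kappa^2. \tag{5}$$

Then $F>1$ at this $\beta$. By continuity, there are positive integers $k_d$ such that $F(\beta,m)>1$ also holds for

$$\beta_d=\frac{b_d^2k_d}{\sum_eb_e^2k_e}.$$

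We use this $\beta$ from now on.

Given $n\ge2$, set $k_{d,t}=k_du^tv^{n-t}$ for $0\le t\le n$. Choose a prime $p>\max(D,\prod_dk_{d,0})$ and put $n_{d,t}=pk_{d,t}$. Mode $d$ consists of disjoint *levels* $0,\dots,n$, where level $t$ has $n_{d,t}$ indices. Let $\mathbb A_d$ be the coordinate subspace of levels $1,\dots,n$.

*4) The tensor:* Let $\mathcal B_{d,t}$ be a block placed on level $t$ in mode $d$ and on level $t-1$ in all other modes. Define

$$\mathcal X=\sum_{t=1}^n\sum_{d=1}^D\varepsilon^t\mathcal B_{d,t}.$$

The level patterns of distinct blocks differ in at least two modes. Hence any two points in the support of $\mathcal X$ differ in at least two coordinates. Every unfolding of a tensor supported there has at most one nonzero entry per column, so its rows are orthogonal.

All rows of $\mathbf X_{(d)}$ are nonzero, and only the blocks with $t=1$ lie outside $\mathbb A$. Thus

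$$R_d=\sum_{t=0}^nn_{d,t},\qquad1\le\rho_d\le n_{d,0}+n_{d,1}. \tag{6}$$

*5) Its optimal split:* Since the rows are orthogonal, $S_d(\mathcal X)$ normalizes each mode-$d$ slice. A slice at level $t\ge1$ is $\varepsilon^t$ times a slice of $\mathcal B_{d,t}$, plus $O(\varepsilon^{t+1})$. So, as $\varepsilon\to0$, the subgradient $\mathcal W=\sum_db_dS_d(\mathcal X)\in\partial g(\mathcal X)$ satisfies

$$P\mathcal W\to\mathcal L=\sum_{t=2}^n\sum_db_d\sqrt{n_{d,t}}\,\mathcal B_{d,t}.$$

The rows of $\mathbf L_{(e)}$ are orthogonal. A row at level $t$ meets only $\mathcal B_{e,t}$ and the blocks $\mathcal B_{d,t+1}$ with $d\ne e$. Since $n_{d,t+1}/n_{e,t}=mk_d/k_e$,

$$\|\mathcal L\|_{(e)}^2\le b_e^2+m\sum_{d\ne e}\frac{b_d^2k_d}{k_e}=b_e^2\,\frac{m+(1-m)\beta_e}{\beta_e}.$$

It follows that $\sum_ea_e/\|\mathcal L\|_{(e)}\ge F(\beta,m)>1$. For small $\varepsilon$, we therefore have $F'=\sum_ea_e/\|P\mathcal W\|_{(e)}>1$.

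For $\mathcal Z\in\mathbb A$ and each $e$, we have $|\langle\mathcal W,\mathcal Z\rangle|\le\|P\mathcal W\|_{(e)}\|\mathbf Z_{(e)}\|_*$. Hence $f(\mathcal Z)\ge F'|\langle\mathcal W,\mathcal Z\rangle|$, and

$$f(\mathcal Z)+g(\mathcal X-\mathcal Z)\ge f(\mathcal Z)+g(\mathcal X)-\langle\mathcal W,\mathcal Z\rangle\ge g(\mathcal X)+(1-1/F')f(\mathcal Z).$$

So $(0,\mathcal X)$ is the only optimal split.

*6) Conclusion:* By (6), $\Gamma\ge(1+m+\cdots+m^n)/2$ for every $n$ and every rational $m\in(0,1]$ satisfying (5).

- If $\kappa>1$, take $m=1$. Then $p$ can be chosen independently of $n$, so the private ranks stay bounded while $R_d\to\infty$.
- If $\kappa=1$, every rational $m<1$ is allowed, so $\Gamma=\infty$.
- If $0<1-\kappa^2<\theta$, let $n\to\infty$ and then let $1-m$ decrease to $(1-\kappa^2)/\theta$. This gives the stated bound.
- If $1-\kappa^2\ge\theta$, the bound follows from $\Gamma\ge1$. ∎

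## Appendix C: Proofs of Lemmas 2 and 3

*1) Lower bound in Lemma 2:* Take an optimal split, with mode ranks $z_d$ for $\mathcal Z$ and $r_d$ for $\mathcal Y$. Then $\rho_d\le r_d$ and $R_d\le z_d+r_d$. Using $a_d\le b_d$ and Lemma 1(c) and (d),

$$s\le2\sum_db_d^2r_d+\sum_da_d^2z_d\le2\|\mathcal W\|_{\rm F}^2+\|P\mathcal W\|_{\rm F}^2\le3\|\mathcal W\|_{\rm F}^2.$$

*2) A short subgradient:* Let $\mathbb S_d=\mathbf P_d\,\mathrm{col}(\mathbf X_{(d)})$, of dimension at most $R_d$, and let $\mathbb S=\bigotimes_d\mathbb S_d\subseteq\mathbb A$. For $\varepsilon>0$ define the smooth function

$$g_\varepsilon(\mathcal Y)=\sum_db_d\operatorname{tr}\big[(\mathbf Y_{(d)}\mathbf Y_{(d)}^{\rm T}+\varepsilon^2\mathbf I)^{1/2}\big].$$

Let $\mathcal Z$ minimize $f(\mathcal Z)+g_\varepsilon(\mathcal X-\mathcal Z)$ over $\mathbb S$, and put $\mathcal Y=\mathcal X-\mathcal Z$. Then

$$\mathcal W=\nabla g_\varepsilon(\mathcal Y)=\sum_db_d\mathcal W_d,\qquad\mathcal W_d=S_d^\varphi(\mathcal Y),\qquad\varphi(\sigma)=\frac{\sigma}{\sqrt{\sigma^2+\varepsilon^2}}.$$

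By Lemma 1(a), $\mathcal W\in\bigotimes_d(\mathrm{col}(\mathbf X_{(d)})+\mathbb S_d)$. Hence $P\mathcal W$ lies in $\mathbb S$, and so it is the projection of $\mathcal W$ onto $\mathbb S$.

By optimality of $\mathcal Z$, this projection equals that of an element of $\partial f(\mathcal Z)$. So (3) holds with $\mathcal E_d\in\mathbb S$, and $\langle\mathcal W,\mathcal Z\rangle=f(\mathcal Z)$. In particular, $\mathcal E_d$ has mode-$d$ rank at most $R_d$.

Lemma 1(a) gives the first inequality in (4). Lemma 1(b), with $Q=P$, gives the second:

$$\|P\mathcal W\|_{\rm F}^2+\|P^\perp\mathcal W\|_{\rm F}^2\le\Big(\sum_da_d\sqrt{R_d}\Big)^2+\Big(\sum_db_d\sqrt{2\rho_d}\Big)^2\le2Ds.$$

Since $\sigma\varphi(\sigma)\ge\sigma-\varepsilon$, we also have $\langle\mathcal W,\mathcal X\rangle\ge\|\mathcal X\|_{\mathbb A}-\varepsilon\sum_db_dI_d$. The tensors $\mathcal W_d$ and $\mathcal E_d$ are bounded, so they converge along a sequence $\varepsilon\to0$. The limit satisfies (3), (4), the rank bound and $\langle\mathcal W,\mathcal X\rangle=\|\mathcal X\|_{\mathbb A}$. It is therefore the required subgradient. ∎

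*3) Proof of Lemma 3:* Use this subgradient. Fix $d$ and identify tensors with their mode-$d$ unfoldings.

Let $k$ be the number of singular values of $\mathcal W_d$ above $1/2$. Let $\mathbb L_0$ and $\mathbb M_0$ be the corresponding left and right singular subspaces. By (4), $b_d\sqrt k\le2\sqrt{2Ds}$. Set

$$\mathbb L=\mathbb L_0+\mathbf P_d\mathbb L_0,\qquad\mathbb M=\mathbb M_0+\mathbf P_{\ne d}\mathbb M_0,$$

$$\mathbb L'=\mathbb L+\mathrm{col}(\mathcal E_d),\qquad\mathbb M'=\mathbb M+\mathrm{row}(\mathcal E_d).$$

Let $\Pi$ project onto the matrices whose columns are orthogonal to $\mathbb L$ and whose rows are orthogonal to $\mathbb M$. Define $\Pi'$ in the same way from $\mathbb L'$ and $\mathbb M'$. The spaces $\mathbb L,\mathbb L'$ are invariant under $\mathbf P_d$, and $\mathbb M,\mathbb M'$ are invariant under $\mathbf P_{\ne d}$. Hence $\Pi$ and $\Pi'$ commute with $P$.

Define

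$$\mathcal V=\frac{b_d}8P^\perp\mathrm{sgn}(\Pi P^\perp\mathcal H)+\frac{a_d}8\mathrm{sgn}(\Pi'P\mathcal H).$$

Then $\Pi\mathcal V=\mathcal V$. Since $P^\perp$ at most doubles spectral norms, $\|\mathcal V\|_{(d)}\le3b_d/8$. Consequently $\|\mathcal W_d\pm\mathcal V/b_d\|_{(d)}\le1$.

Moreover, $P\mathcal V$ is the second summand of $\mathcal V$. Its row and column spaces are orthogonal to those of $\mathcal E_d$, so $\|\mathcal E_d\pm P\mathcal V/a_d\|_{(d)}\le1$.

Thus both $\mathcal W+\mathcal V$ and $\mathcal W-\mathcal V$ are admissible. As $\langle\mathcal W,\mathcal X\rangle=\|\mathcal X\|_{\mathbb A}$, this forces $\langle\mathcal V,\mathcal X\rangle=0$. Testing $\mathcal X+\mathcal H$ against $\mathcal W+\mathcal V$ gives

$$\|\mathcal X+\mathcal H\|_{\mathbb A}-\|\mathcal X\|_{\mathbb A}\ge-\sqrt{2Ds}\,\|\mathcal H\|_{\rm F}+\frac{b_d}8\|\Pi P^\perp\mathcal H\|_*+\frac{a_d}8\|\Pi'P\mathcal H\|_*.$$

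The parts removed by $\Pi$ and $\Pi'$ have ranks at most $4k$ and $4k+2R_d$, and Frobenius norms at most $\|\mathcal H\|_{\rm F}$. Dropping these projections costs at most

$$\tfrac18\big(4b_d\sqrt k+a_d\sqrt{2R_d}\big)\|\mathcal H\|_{\rm F}\le\big(\sqrt{2Ds}+\tfrac18\sqrt{2s}\big)\|\mathcal H\|_{\rm F}.$$

The total loss is at most $3\sqrt{Ds}\,\|\mathcal H\|_{\rm F}$. Now average over $d$ and use $g(P^\perp\mathcal H)+f(P\mathcal H)\ge\|\mathcal H\|_{\mathbb A}$. ∎

## Appendix D: Proof of Theorem 2

*1) Recovery:* For any split of $\mathcal H$, we have $\langle\mathcal V,\mathcal H\rangle=\langle P\mathcal V,\mathcal Z\rangle+\langle\mathcal V,\mathcal Y\rangle$. So the norm dual to $\|\cdot\|_{\mathbb A}$ satisfies

$$\|\mathcal V\|^\circ\le\max\{\|P\mathcal V\|_{\rm op}/\lambda_{\mathcal G},\ \|\mathcal V\|_{\rm op}/\lambda_{\mathcal Y}\}. \tag{7}$$

By Lemma 3, every $\mathcal H$ with $\|\mathcal X+\mathcal H\|_{\mathbb A}\le\|\mathcal X\|_{\mathbb A}$ lies in the cone

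$$\|\mathcal H\|_{\mathbb A}\le24D^{3/2}\sqrt s\,\|\mathcal H\|_{\rm F}.$$

Let $w=\mathbb E\sup\langle\mathcal N,\mathcal H\rangle$, where $\mathcal N$ is standard Gaussian and $\mathcal H$ ranges over the tensors of unit Frobenius norm in this cone. The usual Gaussian norm bounds give

$$\mathbb E\|P^\perp\mathcal N\|_{\rm op}\le4DI^{(D-1)/2},\qquad\mathbb E\|P\mathcal N\|_{\rm op}\le2DK^{(D-1)/2},\qquad\mathbb E\|P\mathcal N\|_{\rm F}\le K^{D/2}.$$

Bound $\langle P^\perp\mathcal N,\mathcal H\rangle$ by (7). Bound $\langle P\mathcal N,\mathcal H\rangle$ by the better of (7) and the Cauchy–Schwarz inequality. Since $\lambda_{\mathcal G}\le\lambda_{\mathcal Y}$, we obtain $w^2\le C_DN_\star$.

By Gordon's theorem [15, Cor. 3.3], if $N\ge(w+t)^2+1$, the kernel of the measurement map meets the cone only at zero with probability at least $1-e^{-t^2/2}$. Take $t=3$. The additive constants are absorbed because $R_d\ge1$ implies $N_\star\ge1/D$. This proves (i).

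*2) A failure criterion:* Let $\mathcal W_\star$ be the shortest element of $\partial\|\mathcal X\|_{\mathbb A}$, and put $\mathcal U=\mathcal W_\star/\|\mathcal W_\star\|_{\rm F}$. By convexity of the subdifferential and Lemma 2, every subgradient satisfies $\langle\mathcal W,\mathcal U\rangle\ge\sqrt{s/3}$.

The directional derivative of the norm at $\mathcal X$ along $\mathcal V-\mathcal U$ is therefore at most $\|\mathcal V\|_{\mathbb A}-\sqrt{s/3}$. So $\mathcal X$ is not a minimizer if some $\mathcal V$ has the same measurements as $\mathcal U$ and satisfies $\|\mathcal V\|_{\mathbb A}^2<s/3$.

*3) Sampled entries:* Let $\mathcal V$ equal $\mathcal U$ on the observed entries and zero elsewhere. Then

$$\mathbb E\|\mathcal V\|_{\mathbb A}^2\le\lambda_{\mathcal Y}^2I\,\mathbb E\|\mathcal V\|_{\rm F}^2\le\lambda_{\mathcal Y}^2N/I^{D-1}\le s/60.$$

Markov's inequality proves (iii).

*4) Gaussian measurements:* Suppose that $\|\cdot\|_{\mathbb A}\le\Lambda\|\cdot\|_{\rm F}$ on a subspace of dimension $\ell$, and that

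$$N\le\frac{\ell}{40}\min\Big\{1,\frac{s}{3\Lambda^2}\Big\}. \tag{8}$$

Then $\ell\ge40$. Intersect this subspace with $\mathcal U^\perp$, leaving dimension $\ell'\ge\ell-1$. The measurement map on the intersection is independent of the measurements of $\mathcal U$.

Let $\mathcal V$ be the shortest tensor in the intersection with the same measurements as $\mathcal U$. The inverse Wishart mean gives

$$\mathbb E\|\mathcal V\|_{\rm F}^2=\frac{N}{\ell'-N-1}\le\frac{2N}{\ell}.$$

Hence $\mathbb E\|\mathcal V\|_{\mathbb A}^2\le s/60$, and recovery fails with probability at least $0.95$.

We may use the whole space, with $(\ell,\Lambda^2)=(I^D,\lambda_{\mathcal Y}^2I)$, or the space $\mathbb A$, with $(\ell,\Lambda^2)=(K^D,\lambda_{\mathcal G}^2K)$. Since $s\le2\lambda_{\mathcal Y}^2I$, the condition $N\le N_\star/240$ implies (8) for one of these choices. This proves (ii). ∎

## Appendix E: Proof of Theorem 3

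Let $\Xi=N^{-1}\sum_t(y_t-\mathcal X(\mathbf i_t))\,\mathbf e_{\mathbf i_t}$, where $\mathbf e_{\mathbf i}$ is a standard basis tensor. Define $\Xi'$ in the same way with independent Rademacher coefficients.

We use the matrix Bernstein inequality [16, Thm. 6.1.1]. A sum $\mathbf S$ of independent centered $n_1\times n_2$ matrices of spectral norm at most $L$ satisfies

$$\mathbb E\|\mathbf S\|\le\sqrt{2\nu\log(n_1+n_2)}+\tfrac L3\log(n_1+n_2),\qquad\nu=\max\{\|\mathbb E\mathbf S\mathbf S^{\rm T}\|,\|\mathbb E\mathbf S^{\rm T}\mathbf S\|\}.$$

For an unfolding of $\Xi$, we have $\nu\le4/(NI)$ and $L\le2/N$. For an unfolding of $P\Xi$, independence of the coordinates of $\mathbf i_t$ gives

$$\nu\le\frac{4K^{D-1}}{NI^D}=\frac{4\lambda_\star^2}{NI},\qquad L\le\frac2N\Big(\frac{\mu K}{I}\Big)^{D/2}=\frac{2\lambda_\star}{N}\sqrt{\frac{\mu^DK}{I}}.$$

The same bounds hold for $\Xi'$. By (7) and the assumption on $N$, both $\mathbb E\|\Xi\|^\circ$ and $\mathbb E\|\Xi'\|^\circ$ are at most $\Delta=C_D\sqrt{\log I/(NI)}$. Set $\tau=640D\Delta$.

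Write $\|\mathcal H\|_N^2=N^{-1}\sum_t\mathcal H(\mathbf i_t)^2$. With probability at least $0.95$, we have $\|\Xi\|^\circ\le20\Delta$. On this event, optimality of $\hat{\mathcal X}$ and Lemma 3 show that $\mathcal H=\hat{\mathcal X}-\mathcal X$ satisfies

$$\|\mathcal H\|_N^2+\frac{\tau}{16D}\|\mathcal H\|_{\mathbb A}\le3\tau\sqrt{Ds}\,\|\mathcal H\|_{\rm F}. \tag{9}$$

This inequality is preserved when $\mathcal H$ is multiplied by a number in $(0,1]$.

Put $\omega=D^{3/2}\sqrt{sI^D}$ and $h=10^4\omega\Delta$. Symmetrization and Rademacher contraction, applied to the $4$-Lipschitz map $x\mapsto x^2$ on $[-2,2]$, give

$$\mathbb E\sup_{\|\mathcal H'\|_\infty\le2,\ \|\mathcal H'\|_{\mathbb A}\le48\omega h}\big(I^{-D}\|\mathcal H'\|_{\rm F}^2-\|\mathcal H'\|_N^2\big)\le384\,\omega h\Delta.$$

With probability at least $0.95$, this supremum is at most $7680\,\omega h\Delta$.

Suppose that both events hold and that $I^{-D}\|\mathcal H\|_{\rm F}^2>h^2$. Scale $\mathcal H$ down until equality holds. Then (9) gives $\|\mathcal H\|_{\mathbb A}\le48\omega h$ and $\|\mathcal H\|_N^2\le1920\,\omega h\Delta$. Hence $h^2\le9600\,\omega h\Delta<h^2$, a contradiction.

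The mean squared error is therefore at most $h^2=C_D'sI^{D-1}\log I/N$. Finally, $sI^{D-1}=(\rho I^{D-1}+RK^{D-1})/D^2$. ∎

## Appendix F: Proof of Proposition 1

Normalize $\lambda_{\mathcal Y}=1$. Divide the $I$ indices into $K$ equal clusters, and let their indicators span $\mathbb A_1=\mathbb A_2$. Merge the clusters into $r$ equal groups. Let the columns of $\mathbf U$ be the normalized group indicators, the first being $\mathbf q$.

Let $\mathbf V$ be another orthonormal basis of $\mathrm{col}(\mathbf U)$, whose first column is the constant unit vector $\mathbf c$. Let $\mathbf p$ have entries $\pm I^{-1/2}$ and sum to zero on each cluster. Put $\eta=\sqrt{1-\lambda^2}$, $\delta=\lambda/(2\eta)$, and

$$\mathbf Z=\mathbf U\mathbf V^{\rm T},\qquad\mathbf Y=\mathbf p(\mathbf c+\delta\mathbf p)^{\rm T}+\delta\mathbf q\mathbf c^{\rm T},\qquad\mathbf X=\mathbf Z+\mathbf Y.$$

Since $\mathbf q\mathbf c^{\rm T}\in\mathbb A$, the private rank is one. The row and column spaces of $\mathbf X$ both equal $\mathrm{col}(\mathbf U)\oplus\mathbb R\mathbf p$, which has uniform leverage scores.

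In the left basis $(\mathbf p,\mathbf q)$ and the right basis $(\mathbf c,\mathbf p)$,

$$\mathbf Y=\begin{pmatrix}1&\delta\\\delta&0\end{pmatrix},\qquad\mathrm{sgn}(\mathbf Y)=\begin{pmatrix}\eta&\lambda\\\lambda&-\eta\end{pmatrix}.$$

The matrix $\mathrm{sgn}(\mathbf Y)+\lambda(\mathbf Z-\mathbf q\mathbf c^{\rm T})$ belongs to $\partial g(\mathbf Y)$. Its projection onto $\mathbb A$ is $\lambda\mathbf Z\in\partial f(\mathbf Z)$. So this split is optimal.

If $\mathbf X$ is a minimizer given the observations, some $\mathbf W\in\partial\|\mathbf X\|_{\mathbb A}$ is supported on the observed entries. By Lemma 1(d), $\mathbf W\in\partial\|\mathbf Y\|_*$. Hence $\|\mathbf W\|\le1$ and $\mathbf W(\lambda\mathbf c-\eta\mathbf p)=\mathbf q$.

The entries of $\lambda\mathbf c-\eta\mathbf p$ have magnitude at most $\sqrt{2/I}$. Fix a row $i$ in the first group, and let $N_i$ be its number of observed entries. The Cauchy–Schwarz inequality gives $r/I=\mathbf q(i)^2\le2N_i/I$, so success requires $N_i\ge r/2$. Since $\mathbb EN_i\le N/I$, Markov's inequality completes the proof. ∎

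## References

[1] Z. Long, C. Zhu, J. Liu, P. Comon, and Y. Liu, "Trainable subspaces for low rank tensor completion: Model and analysis," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[2] K.-Y. Chiang, C.-J. Hsieh, and I. S. Dhillon, "Matrix completion with noisy side information," in *NeurIPS*, 2015.

[3] Y. Yang and C. Ma, "Sample-efficient inductive matrix completion with noise and inexact side-information," arXiv:2605.17189, 2026.

[4] J. Li and M. K. Ng, "Tensor completion using subspace information," arXiv:2609.24501, 2026.

[5] A. Ledent, R. Alves, and M. Kloft, "Orthogonal inductive matrix completion," arXiv:2004.01653, 2020.

[6] A. Agarwal, J. Choi, and M. Yuan, "Flexible matrix estimation with side information," arXiv:2603.24833, 2026.

[7] C. L. Yu and X. Xi, "Tensor completion with nearly linear samples given weak side information," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 6, no. 2, 2022.

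[8] R. Tomioka, T. Suzuki, K. Hayashi, and H. Kashima, "Statistical performance of convex tensor decomposition," in *NeurIPS*, 2011.

[9] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *ICML*, 2014.

[10] M. Kliesch, S. J. Szarek, and P. Jung, "Simultaneous structures in convex signal recovery – revisiting the convex combination of norms," arXiv:1904.07893, 2019.

[11] E. Yang and P. Ravikumar, "Dirty statistical models," in *NeurIPS*, 2013.

[12] Q. Zheng and R. Tomioka, "Interpolating convex and non-convex tensor decompositions via the subspace norm," in *NeurIPS*, 2015.

[13] O. Klopp, "Noisy low-rank matrix completion with general sampling distribution," *Bernoulli*, vol. 20, 2014.

[14] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, vol. 170, 1992.

[15] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

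[16] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.
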